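\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\Vb}{\overline{V}}
\DeclareMathOperator{\dom}{dom}

\title{\LARGE\bf A Short Proof of a Corrected Stability and Dwell-Time Theorem\\ for Event-Triggered Synergistic Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Casau and Silvestre state that their event-triggered synergistic controllers make a Lyapunov sublevel set globally asymptotically stable and have dwell-time transmission. We give a short proof of the stability claim under their hypotheses, with their strict decrease condition read as in their own proof. The dwell-time claim is false as stated, because a transmission, a switch and a second transmission can occur at one instant. Under the same hypotheses, we prove that the claim holds exactly when this pattern is impossible, and that it always holds if each transmission also resets the logic variable to a minimizer of the Lyapunov function. The proof consists of one compactness argument and one Lyapunov inequality. For their rigid body attitude controller, we determine which gains give dwell-time transmission.
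\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}
A synergistic controller switches among several feedback laws, with hysteresis, to achieve global stabilization (cf.~\cite[Ch.~7]{San21}). An event-triggered controller holds the plant input until a state-dependent test calls for a transmission (cf.~\cite{PTNA15}). A loop containing both has two types of jumps, and only transmissions use the channel. The loop has \emph{dwell-time transmission} if, along each solution, the times between transmissions have a positive lower bound.

Zhu, Casau and Silvestre~\cite{ZCS25} propose a triggering rule for such loops. Their main result,~\cite[Theorem~1]{ZCS25}, asserts global asymptotic stability of a sublevel set together with dwell-time transmission. They obtain attractivity from an invariance principle in~\cite{CCS20}. For the dwell-time, they pass through a weak dwell-time property derived from~\cite{CSS22}, a deparametrization of hybrid arcs, and a Lyapunov argument that the number of switches is finite.

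This letter gives a direct proof that needs none of these tools. It also shows that the theorem cannot be proved as printed, since its dwell-time claim has counterexamples. We prove its conclusion for every system that satisfies its hypotheses and for which that conclusion is true.

\subsection{Challenges and Approaches}
The first challenge is to separate transmissions in time when switches, possibly infinitely many, are interleaved with them. We record the jumps as a word, writing $1$ for a transmission and $2$ for a switch. On a compact set, a word that can be executed arbitrarily fast can be executed with no flow at all. The controller forbids this for $11$, $22$ and $212$, which leaves $121$ as the only obstruction to a dwell-time.

The compactness principle is known. For two consecutive jumps it is~\cite[Lemma~2.7]{SGT07} (see also~\cite[Proposition~2.34]{San21}), and versions for longer runs of jumps appear in~\cite[Theorem~1]{CSS22} and~\cite[Proposition~1]{ZCS25}. The idea of forbidding a return to the transmission set through jumps alone comes from~\cite[Proposition~3]{ZCS25}, which also assumes that one type of jump occurs finitely often. Keeping track of the jump types while passing to the limit removes that assumption.

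The second challenge is attractivity, since the Lyapunov function is constant at transmissions. We settle the timing of the jumps first. Maximal solutions then flow for an infinite total time, and integrating the flow inequality proves attractivity.

\subsection{Contributions}
We work under the hypotheses of~\cite[Theorem~1]{ZCS25}, with its strict decrease condition read as in Remark~\ref{rem:P}.
1)~We give a short proof of global asymptotic stability, and show that dwell-time transmission holds if and only if $121$ cannot be executed without flow (Theorem~\ref{thm}).
2)~We show that this condition does not follow from the hypotheses (Example~\ref{ex}), even in the application of~\cite{ZCS25} (Corollary~\ref{cor:att}).
3)~We recover both conclusions, with no added hypothesis, by a small change of the transmission map (Corollary~\ref{cor:fix}).
The only external result used is the standard existence theorem for hybrid systems, which~\cite{ZCS25} also needs.

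\subsection*{Notations}
We write $|v|$ for the Euclidean norm, $|v|_S$ for the distance from $v$ to a set $S$, and $T_S(v)$ for the tangent cone to $S$ at $v$. The word $2^a$ consists of $a\geq0$ copies of the letter $2$. The labels S1--S6, E1--E2, $\Pi1$--$\Pi2$, C1$'$ and C2$'$ refer to conditions in the May 2025 arXiv text of~\cite{ZCS25}. We abbreviate its $x_p,f_p,\kappa_s,V_0$ to $x,f,\kappa,V$.

\section{Preliminaries}

\subsection{Hybrid Systems}
Solutions $\phi(t,j)$ to a hybrid system $(C,F,D,G)$ are understood as in~\cite{GST12}. A solution is complete if $t+j$ is unbounded on its domain, and $\dom_t\phi$ is the projection of that domain onto the $t$-axis. A closed set $\A$ is \emph{stable} if for each $\varepsilon>0$ there is $\eta>0$ such that solutions starting within distance $\eta$ of $\A$ stay within distance $\varepsilon$ of it. It is \emph{globally asymptotically stable} if, in addition, each maximal solution is complete and its distance to $\A$ tends to zero.

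We use the following special case of~\cite[Proposition~6.10]{GST12}.

\begin{proposition}\label{prop:exist}
Let $C,D\subset\R^n$ be closed and $F:C\to\R^n$ continuous. Let $G:D\rightrightarrows\R^n$ be locally bounded, with closed graph and nonempty values, and let $G(D)\subset C\cup D$. Suppose that
\begin{equation}\label{VC}
\text{each }\xi\in C\setminus D\text{ has a neighborhood }N\text{ with }F(\zeta)\in T_C(\zeta)\text{ for all }\zeta\in N\cap C.
\end{equation}
Then each bounded maximal solution is complete.
\end{proposition}

\subsection{Hybrid Systems with Two Types of Jumps}
Consider
\begin{equation}\label{two}
\dot\xi=F(\xi),\quad \xi\in C;\qquad\qquad \xi^+\in G_i(\xi),\quad \xi\in D_i,\quad i\in\{1,2\},
\end{equation}
where $C,D_1,D_2\subset\R^n$ are closed, $F$ is continuous on $C$, and each $G_i:D_i\rightrightarrows\R^n$ has closed graph. A jump has \emph{type} $i$ if it starts in $D_i$ and follows $G_i$. If both types apply, we assign type $1$. A block of consecutive jumps of a solution thus spells a word. The \emph{duration} of the block is the ordinary time from its first jump to its last.

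\begin{definition}[Instantaneous Word]
A word $i_1\cdots i_m$ is \emph{instantaneous} if there are points $\xi_l\in D_{i_l}$, $1\leq l\leq m$, such that $\xi_{l+1}\in G_{i_l}(\xi_l)$ for each $l<m$.
\end{definition}

\begin{proposition}\label{prop:word}
Let $\Omega$ be compact and let $w=i_1\cdots i_m$ be a word that is not instantaneous. Then there is $\tau>0$ such that each block spelling $w$, in each solution to~\eqref{two} with range in $\Omega$, has duration at least $\tau$.
\end{proposition}
\begin{proof}
Otherwise there is a sequence of such blocks with durations $\tau_k\to0$. Let $a_l^k$ and $b_l^k$ be the states before and after the $l$-th jump of the $k$-th block. If $M$ bounds $|F|$ on $\Omega\cap C$, then $|a_{l+1}^k-b_l^k|\leq M\tau_k$ for $l<m$. Along a subsequence, each $a_l^k$ converges to a point $\xi_l\in D_{i_l}$, and hence $b_l^k\to\xi_{l+1}$ for $l<m$. Since the graphs are closed, $\xi_{l+1}\in G_{i_l}(\xi_l)$. So $w$ is instantaneous, a contradiction.
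\end{proof}

\subsection{Plant and Synergistic Controller}
The plant is $\dot x=f(x,u)$ with $x\in X$, and the logic variable $q$ ranges over a finite set $Q$. Write $z=(x,q)\in Z:=X\times Q$, and let $U$ be the set in which the held input takes its values. The synergistic controller is given by a feedback $\kappa:Z\to U$, a function $V:Z\to[0,\infty)$ and a hysteresis width $\delta>0$. Put
\[
\mu(x,q):=V(x,q)-\min_{p\in Q}V(x,p).
\]
When $\mu\geq\delta$, the controller may switch $q$ to a minimizer of $V(x,\cdot)$. We assume:
\begin{enumerate}[label=A\arabic*),leftmargin=*]
\item $X$ and $U$ are closed subsets of Euclidean spaces, and $f$ and $\kappa$ are continuous;
\item $V$ is continuous, has compact sublevel sets, and is continuously differentiable on a neighborhood of $\{\mu\leq\delta\}$.
\end{enumerate}

\subsection{Event-Triggered Controller}
With the held input $\uh$, the state is $\xi=(z,\uh)\in\Xi:=Z\times U$. Define
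\[
L(z,u):=\langle\nabla_xV(z),f(x,u)\rangle,\qquad W(z):=L(z,\kappa(z)).
\]
Given $\sigma\in(0,1)$, $c>0$ and a vector-valued function $\pi$ on $X$, the triggering rule of~\cite{ZCS25} is built from
\[
\gamma_1(\xi):=L(z,\uh)-\sigma W(z),\qquad \gamma_2(\xi):=|\pi(x)|-c.
\]
The rule presupposes that $\nabla_xV$ is defined on all of $Z$. It tests the sign of a function $\gamma_1\otimes\gamma_2$, which in each case of~\cite[Definition~1]{ZCS25} is the sign of
\[
\gamma:=\min\{\gamma_1,\gamma_2\}.
\]
Hence $\gamma$ defines the same flow and jump sets. We assume, for a constant $c'>0$:
\begin{enumerate}[label=A\arabic*),leftmargin=*,start=3]
\item the subsets $\{\gamma\leq0\}$ and $\{\gamma\geq0\}$ of $\Xi$ are closed;
\item $V(z)\leq c'$ whenever $\mu(z)\leq\delta$ and $|\pi(x)|\leq c$.
\end{enumerate}

\section{Guaranteeing Dwell-Time Transmission}
The closed loop $\Hs$ is the system~\eqref{two} on $\Xi$ with data
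\begin{equation}\label{H}
\begin{aligned}
F(\xi)&:=(f(x,\uh),0,0), & C&:=\{\gamma\leq0,\ \mu\leq\delta\},\\
G_1(\xi)&:=\{(x,q,\kappa(x,q))\}, & D_1&:=\{\gamma_1\geq0,\ \gamma_2\geq0\},\\
G_2(\xi)&:=\{(x,p,\uh):p\in Q,\ \mu(x,p)=0\},\qquad & D_2&:=\{\mu\geq\delta\}.
\end{aligned}
\end{equation}
Let $D:=D_1\cup D_2$, and note that $C\cup D=\Xi$. Under A1--A3, the sets in~\eqref{H} are closed, $F$ is continuous, and each $G_i$ is locally bounded on $D_i$, with closed graph and nonempty values in $\Xi$. Jumps of type $1$ are \emph{transmissions} and jumps of type $2$ are \emph{switches}. Our last standing assumption is:
\begin{enumerate}[label=A\arabic*),leftmargin=*,start=5]
\item the viability condition~\eqref{VC} holds for $\Hs$.
\end{enumerate}
All of A1--A5 belong to the setting and hypotheses of~\cite[Theorem~1]{ZCS25}. Specifically, A1 and A2 come from the plant model, S1, S2, S5 and E1; A3 comes from E2; A4 is $\Pi1$; and A5 is assumed in that theorem.

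Let $s_1\leq s_2\leq\cdots$ be the ordinary times of the transmissions of a solution, listed with multiplicity. In these terms,~\cite[Definitions~2, 4 and~5]{ZCS25} amount to the following.

\begin{definition}[Dwell-Time Transmission]\label{def:DT}
$\Hs$ has \emph{dwell-time transmission} if for each maximal solution $\phi$ there is $\tau>0$ such that $s_{k+1}-s_k\geq\tau$ for all consecutive transmissions, and $\sup\dom_t\phi-s_k\geq\tau$ if the $k$-th transmission is the last.
\end{definition}

This property will be decided by two conditions:
\begin{align}
&W(z)<0\quad\text{for each }z=(x,q)\in Z\text{ with }|\pi(x)|\geq c;\tag{P}\label{P}\\
&G_2\big(G_1(D_1)\cap D_2\big)\cap D_1=\emptyset.\tag{T}\label{T}
\end{align}
Condition~\eqref{T} says that $121$ is not instantaneous.

\begin{remark}\label{rem:P}
Condition $\Pi2$ requires an upper bound for $W$ to have a negative supremum over $\{z\in Z:|\pi(x)|\geq c\}$. The proof of~\cite[Theorem~1]{ZCS25} applies that bound without restriction on $\mu$, and so read, $\Pi2$ implies~\eqref{P}. One could instead take the bound to be valid only where the loop without sampling can flow. No true case of the theorem is lost under that reading either, because~\eqref{P} is necessary for its conclusion by Theorem~\ref{thm}(b).
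\end{remark}

\begin{lemma}\label{lem}
Suppose A1--A3 and~\eqref{P} hold, and let $\Omega$ be compact. There is $\tau>0$ such that, for each solution to $\Hs$ with range in $\Omega$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item each block of four jumps has duration at least $\tau$;
\item $s_{k+2}-s_k\geq\tau$ whenever these transmissions exist;
\item if~\eqref{T} also holds, then $s_{k+1}-s_k\geq\tau$ whenever these transmissions exist.
\end{enumerate}
\end{lemma}
\begin{proof}
Right after a transmission, $|\pi(x)|\geq c$ and $\uh=\kappa(z)$, so $\gamma_1=(1-\sigma)W(z)<0$. Hence $11$ is not instantaneous. Right after a switch $\mu=0$, and a transmission does not change $\mu$. Hence $22$ and $212$ are not instantaneous. Let $\tau$ be the least of the constants that Proposition~\ref{prop:word} gives for these three words and, under~\eqref{T}, for $121$.

A word of length four contains $11$ or $22$, or else alternates and contains $212$. This proves (i). The word $1\,2^a\,1\,2^b\,1$ contains $11$ if $ab=0$ and $212$ otherwise, which proves (ii). The word $1\,2^a\,1$ equals $11$, equals $121$, or contains $22$, which proves (iii).
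\end{proof}

The next example shows that the hypotheses of~\cite[Theorem~1]{ZCS25} imply neither~\eqref{T} nor dwell-time transmission. The failure occurs at a positive time, so it persists if jumps at $t=0$ are disregarded.

\begin{example}[Two Transmissions at One Instant]\label{ex}
Let $X=U=\R$, $Q=\{0,1\}$, $f(x,u)=u$, $\pi(x)=x$, and
\[
V(x,0)=2x^2,\quad V(x,1)=x^2,\quad \kappa(x,0)=-x,\quad \kappa(x,1)=-4x,\quad \sigma=\tfrac12,\quad \delta=c=1,\quad c'=2.
\]
Then $\mu(x,0)=x^2$, $\mu(x,1)=0$, $W(x,0)=-4x^2$ and $W(x,1)=-8x^2$.

All hypotheses of~\cite[Theorem~1]{ZCS25} hold. Conditions S1, S4, S5 and E1 hold by construction, and E2 holds with the continuous function $\gamma$. In S2, take the target set $\{0\}\times Q$ and use $W$ itself as the bound on the growth of $V$. Since $W$ vanishes only on the target set, the infimum in S3 is over the empty set, and every $\delta>0$ is allowed. The sets $\{\mu<\delta\}$ and $C\setminus D$ are open in $Z$ and $\Xi$, respectively, which gives S6 and~\eqref{VC}. Finally, $V\leq2$ for $|x|\leq1$ and $W\leq-4$ for $|x|\geq1$, which gives $\Pi1$ and $\Pi2$.

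From $(x,q,\uh)=(0,0,1)$, the solution flows in $C$ with $x(t)=t$ until $t=1$. It can then jump as follows:
\[
(1,0,1)\xrightarrow{\ G_1\ }(1,0,-1)\xrightarrow{\ G_2\ }(1,1,-1)\xrightarrow{\ G_1\ }(1,1,-4).
\]
Indeed, $\gamma_2=0$ throughout, $\gamma_1=6$ at the first point, $\mu=\delta$ at the second, and $\gamma_1=2$ at the third. Each maximal extension of this solution has $s_1=s_2=1$.
\end{example}

\begin{remark}
The proof in~\cite{ZCS25} asserts, without giving the argument, the case $G_2(D_2\setminus D_1)\cap D=\emptyset$ of its condition C2$'$. The middle jump above violates this, since $\gamma_1(1,0,-1)=-2$. When C1$'$ and C2$'$ do hold, they give $G_1(D_1)\cap D_2\subset D_2\setminus D_1$ and hence~\eqref{T}.
\end{remark}

\section{Guaranteeing Global Stability}
We now prove the corrected form of~\cite[Theorem~1]{ZCS25}. Let $\A:=\{\xi\in\Xi:V(z)\leq c'\}$.

\begin{theorem}\label{thm}
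Suppose A1--A5 hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If~\eqref{P} holds, then $\A$ is globally asymptotically stable for $\Hs$. Moreover, each maximal solution $\phi$ satisfies $\sup\dom_t\phi=\infty$ and $\inf_k(s_{k+2}-s_k)>0$.
\item $\Hs$ has dwell-time transmission if and only if both~\eqref{P} and~\eqref{T} hold. In that case, one dwell-time serves all solutions starting in a given compact set.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume~\eqref{P} in Steps 1--3, and put $\Vb:=\max\{V,c'\}$.

\emph{Step 1: Boundedness.} Let $\xi\in C$ with $V(z)>c'$. By A4 we have $\gamma_2(\xi)>0$, so $\gamma_1(\xi)\leq0$. Therefore, along flows,
\begin{equation}\label{dec}
\dot V=L(z,\uh)\leq\sigma W(z)<0\qquad\text{whenever }V>c'.
\end{equation}
No jump increases $V$, so $\Vb$ is nonincreasing along each solution. Fix a compact set $B\subset\Xi$ of initial states. Let $B_u$ be its projection onto $U$, and let $r:=\max_B\Vb$ and $K:=\{z\in Z:V(z)\leq r\}$. The input $\uh$ changes only by being reset to a value of $\kappa$ on $K$. Thus solutions from $B$ remain in the compact set
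\[
\Omega:=K\times\big(B_u\cup\kappa(K)\big).
\]

\emph{Step 2: Timing.} By Proposition~\ref{prop:exist}, each maximal solution $\phi$ from $B$ is complete. By Lemma~\ref{lem}(i), it jumps finitely often in each bounded interval of time, so $\sup\dom_t\phi=\infty$. Lemma~\ref{lem}(ii) gives the bound on $s_{k+2}-s_k$. Under~\eqref{T}, Lemma~\ref{lem}(iii) gives dwell-time transmission, with $\tau$ depending only on $B$.

\emph{Step 3: Stability and attractivity.} The distance $|\xi|_\A$ equals the distance from $z$ to $\{V\leq c'\}$. For any sequence $\xi_k$ in $\Xi$,
\begin{equation}\label{equiv}
|\xi_k|_\A\to0\quad\Longleftrightarrow\quad\Vb(z_k)\to c',
\end{equation}
because, by A2, each side says that $z_k$ is bounded and has all its accumulation points in $\{V\leq c'\}$. Since $\Vb$ is nonincreasing along solutions,~\eqref{equiv} shows that $\A$ is stable.

Along a maximal solution from $B$, the function $\Vb$ tends to a limit $\rho\geq c'$. Suppose $\rho>c'$. During flows, $z$ then lies in the compact set $\{\mu\leq\delta,\ \rho\leq V\leq r\}$. On this set $W$ is continuous, and it is negative by A4 and~\eqref{P}, so $W\leq-\varepsilon$ for some $\varepsilon>0$. Now~\eqref{dec} gives $0\leq V\leq r-\sigma\varepsilon t$ along the solution, which is impossible because $t$ is unbounded. Hence $\rho=c'$, and the solution converges to $\A$ by~\eqref{equiv}.

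\emph{Step 4: Necessity in (b).} If~\eqref{P} fails at $z$, then $(z,\kappa(z))$ lies in $D_1$ and is fixed by $G_1$, so $11$ is instantaneous. If~\eqref{T} fails, then $121$ is instantaneous. In either case, performing these jumps at $t=0$ and extending to a maximal solution gives $s_1=s_2=0$.
\end{proof}

In the pattern $121$, the first transmission sends the input of a feedback law that is abandoned at the same instant. This can be avoided by selecting the law before transmitting. Let $\widetilde\Hs$ be the system~\eqref{H} with the same sets and with $G_1$ replaced by
\[
\widetilde G_1(\xi):=\{(x,p,\kappa(x,p)):p\in Q,\ \mu(x,p)=0\}.
\]

\begin{corollary}\label{cor:fix}
If A1--A5 and~\eqref{P} hold, then $\A$ is globally asymptotically stable for $\widetilde\Hs$, and $\widetilde\Hs$ has dwell-time transmission.
\end{corollary}
\begin{proof}
Right after a transmission, $\mu=0$, $|\pi(x)|\geq c$ and $\gamma_1=(1-\sigma)W<0$. So none of $11$, $12$, $22$ is instantaneous, and therefore neither is $212$ or $121$. All three conclusions of Lemma~\ref{lem} follow as before. The map $\widetilde G_1$ is locally bounded, has closed graph and nonempty values in $\Xi$, does not increase $V$, and sets $\uh$ to the value of $\kappa$ at the new $z$. Steps 1--3 use nothing else about $G_1$.
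\end{proof}

\section{Application}
The application in~\cite{ZCS25} is a hysteretic quaternion feedback (cf.~\cite{MST11}) for a rigid body with inertia matrix $J=J^\top\succ0$. The plant state consists of a unit quaternion $(n,e)\in\R\times\R^3$ and an angular velocity $\omega\in\R^3$. With $u\in U=\R^3$, the dynamics are
\[
\dot n=-\tfrac12e^\top\omega,\qquad \dot e=\tfrac12(n\omega+e\times\omega),\qquad J\dot\omega=(J\omega)\times\omega+u.
\]
Let $Q=\{0,1\}$ and $h:=2q-1$. For $k_1,k_2>0$ and $0<\delta<4k_1$, the controller is given by
\[
V=2k_1(1-hn)+\tfrac12\omega^\top J\omega,\qquad \kappa=-k_1he-k_2\omega,\qquad \pi(x)=\omega.
\]
It follows that
\[
L(z,u)=\omega^\top(k_1he+u),\qquad W=-k_2|\omega|^2,\qquad \mu=\max\{0,-4k_1hn\}.
\]
Thus A1--A4 and~\eqref{P} hold with $c'=2k_1+\frac12\delta+\frac12\lambda_{\max}(J)c^2$. Assumption A5 holds because $C\setminus D$ is open in the manifold $\Xi$, to which $F$ is tangent.

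The dwell-time claim of~\cite[Corollary~1]{ZCS25} is made for all gains. It needs the restriction below, although here it can fail only because of transmissions at the initial time.

\begin{corollary}\label{cor:att}
For this system, $\A$ is globally asymptotically stable, and $\Hs$ has dwell-time transmission if and only if
\begin{equation}\label{gains}
(1-\sigma)k_2c>\beta:=\sqrt{4k_1^2-\delta^2/4}.
\end{equation}
Whether or not~\eqref{gains} holds, along each solution the gaps between transmissions at positive times have a positive lower bound.
\end{corollary}
\begin{proof}
Global asymptotic stability follows from Theorem~\ref{thm}(a). The set $G_1(D_1)\cap D_2$ consists of the points $(z,\kappa(z))$ with $|\omega|\geq c$ and $-4k_1hn\geq\delta$. Every such point occurs, since $(z,-k_1he)\in D_1$. A switch from it reverses $h$ and keeps $\uh$. In terms of the old value of $h$, the resulting state has
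\begin{equation}\label{after}
\gamma_1=-2k_1he^\top\omega-(1-\sigma)k_2|\omega|^2.
\end{equation}
The admissible vectors $e$ are those with $2k_1|e|\leq\beta$. For fixed $\omega$, the maximum of~\eqref{after} is therefore $|\omega|\big(\beta-(1-\sigma)k_2|\omega|\big)$. This is negative for all $|\omega|\geq c$ exactly when~\eqref{gains} holds. So~\eqref{T} is equivalent to~\eqref{gains}, and Theorem~\ref{thm}(b) applies.

Now consider a switch at a time $t>0$. No other switch precedes it at that time, since that would leave $\mu=0$. The value of $z$ before the switch is therefore the endpoint of a flow of positive length. We have $-4k_1hn\leq\delta$ along this flow and $-4k_1hn\geq\delta$ at its end, so the derivative $2k_1he^\top\omega$ of this quantity is nonnegative at the end. Hence, at positive times, the solution also solves the system in which $D_2$ is replaced by the closed set $D_2\cap\{he^\top\omega\geq0\}$. For that system~\eqref{after} is negative, so none of $11$, $22$, $121$ is instantaneous. The solution is bounded, and Proposition~\ref{prop:word} gives the last claim as in Lemma~\ref{lem}(iii).
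\end{proof}

\section{Conclusion}
Under A1--A5 and the strict decrease condition~\eqref{P}, the controllers of~\cite{ZCS25} cannot execute $11$, $22$ or $212$ without flowing. This excludes Zeno solutions and reduces global asymptotic stability to one differential inequality. Dwell-time transmission holds exactly when $121$ is excluded as well, which the original hypotheses do not ensure. Resetting the logic variable to a minimizer at each transmission excludes it under those same assumptions.

\end{document}
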